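# A SHORT PROOF OF THE CHRISTOF–VEXLER OPTIMALITY SYSTEM FOR PARABOLIC CONTROL PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christof and Vexler showed that local solutions of distributed parabolic control problems with a state constraint $y\ge\psi$ admit an adjoint state in the energy space and a multiplier that is a finite measure. Their structural hypotheses are that $\psi$ is a subsolution of the elliptic operator and that the convex control cost does not grow when negative control values are moved towards zero. We give a short proof of this theorem in its full generality. It rests on one energy estimate, the contraction principle and the Hahn–Banach theorem, and it needs neither the obstacle problem nor approximate control problems. It also gives the sign of the multiplier and a complementarity condition for non-smooth objectives. For their linear-quadratic model problem in dimensions two and three, we then shorten the proof of their finite element error estimate, under the same assumptions on the data and the meshes, and reduce its logarithmic factors.

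**Mathematics Subject Classification.** 35K10, 49J52, 49K20, 65M60.

*Keywords and phrases:* Optimal control, state constraints, adjoint state, exact penalization, finite element method.

## 1. Introduction

This note deals with optimality conditions for the problem

$$
\left.\begin{aligned}
\text{Minimize}\quad & J(y,u):=\int_0^T \big(j(t,y(t))+g(u(t))\big)\,dt+\phi(y(T))\\
\text{w.r.t.}\quad & u\in L^2(Q),\quad y\in L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega)),\\
\text{s.t.}\quad & \partial_t y+Ay=u\ \text{ in } Q,\qquad y(0)=y_0,\qquad y\ge\psi\ \text{ in } Q.
\end{aligned}\right\}\tag{P}
$$

The cylinder $Q=(0,T)\times\Omega$ may have any dimension, and $A$ is a symmetric elliptic operator. The functions $j$ and $\phi$ are Lipschitz on bounded sets of states. The function $g$ is convex, may encode control constraints, and is monotone in the negative part of its argument. Assumption 2.1 gives the details.

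The main theorem of Christof and Vexler ([9], Thm. 3.3) concerns the case $A\psi\le0$. It provides, for each local solution, a stationarity system whose adjoint state lies in $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$ and has bounded variation in time with values in a dual Sobolev space. We reprove it as Theorem 3.3 below. Our argument adds a variational inequality for the multiplier, which makes the system sufficient when $j$ and $\phi$ are convex. In [9], sign and complementarity conditions are proved for differentiable objectives.

We first recall the background. Multiplier rules based on a Slater point give a measure on the right-hand side of the adjoint equation, and hence little regularity. For elliptic problems, Casas, Mateos and Vexler [7] showed that the adjoint state can nevertheless be bounded and have finite energy. The parabolic proof in [9], the only one known to us, builds on an observation of Christof and Wachsmuth [10] and has two parts.

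- Local solutions of (P) are shown to solve a control problem for the parabolic obstacle problem. This uses the strong solvability of the obstacle problem, the behavior of second derivatives on the contact set, and a convergence argument for modified controls.
- The optimality system is then taken from Barbu ([1], Chap. 5). There, the obstacle problem and the objective are smoothed, approximate minimizers are shown to converge, their adjoint states are estimated uniformly, and compactness is used to pass to the limit.

Our proof replaces both parts. Since the feasible set of (P) is convex, a local solution is a global solution of a problem with a linear state cost. For that problem, the state equation can be penalized exactly in the dual of the energy norm. The Hahn–Banach theorem then produces an adjoint state that has finite energy by construction. Allowing the state to violate the constraint by a constant gives, in the same step, the finite mass of the multiplier.

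Several ingredients are borrowed. The condition $A\psi\le0$, and the idea of restoring feasibility at no cost by reducing the negative part of a control, come from [9, 10]. Equation (3.2), by which we do this, is an instance of the feasible penalization of Ito and Kunisch [15]. The passage from exact penalties to multipliers is classical [6, 11]. Deducing the regularity of an adjoint state from a Lipschitz estimate in a weak norm is familiar from strong stationarity for obstacle problems [8, 19]. Our contribution is the penalty inequality of Proposition 3.2 and the derivation of the whole system from it.

Section 2 contains the assumptions and three elementary lemmas. Section 3 completes the proof of the main theorem and then recovers the further properties of the adjoint state in ([9], Thm. 3.4). Section 4 treats the finite element estimate ([9], Thm. 4.8), using known error bounds for the uncontrolled heat equation.

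### 1.1. Notation

We write $L^q(H_0^1)$ for $L^q(0,T;H_0^1(\Omega))$, $C(L^2)$ for $C([0,T];L^2(\Omega))$, and so on. The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Those of $L^2(Q)$ carry the index $Q$, and $\langle\cdot,\cdot\rangle_Q$ is the pairing of $L^2(H^{-1})$ with $L^2(H_0^1)$. Inequalities between functions are meant almost everywhere. As in [9], $a^+:=\max(a,0)$ and $a^-:=\min(a,0)$. We set

$$
\begin{gathered}
W_0:=\{z\in L^2(H_0^1)\cap H^1(H^{-1}) : z(0)=0\},\qquad Y_\gamma:=H_0^1(\Omega)\cap H^\gamma(\Omega),\\
\mathcal W:=L^2(H^1)\cap H^1(H^{-1})\cap C(L^2)\supset W_0 .
\end{gathered}
$$

A functional $\mu\in W_0^*$ belongs to $\mathcal M(\overline Q)\cap W_0^*$ if a finite regular Borel measure represents it on $W_0\cap C(\overline Q)$. The convex subdifferential is denoted by $\partial$. For a locally Lipschitz function $F$ on $L^2(\Omega)$, Clarke's derivative and subdifferential are

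$$
F^\circ(y;v):=\limsup_{a\to0,\ s\searrow0}\frac{F(y+a+sv)-F(y+a)}{s},\qquad
\partial_cF(y):=\{\eta:(\eta,\cdot)\le F^\circ(y;\cdot)\}.
$$

The map $F^\circ(y;\cdot)$ is sublinear and inherits the local Lipschitz constant of $F$ ([11], Prop. 2.1.1).

## 2. Setting and preliminary results

**Assumption 2.1** (Data of problem (P)).

- $T>0$, and $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain that is convex or of class $C^{1,1}$.
- $j:[0,T]\times L^2(\Omega)\to[0,\infty)$ is measurable in $t$ and Lipschitz on bounded subsets of $L^2(\Omega)$, uniformly in $t$. Moreover, $j(\cdot,0)\in L^\infty(0,T)$.
- $\phi:L^2(\Omega)\to[0,\infty)$ is Lipschitz on bounded sets.
- $g:L^2(\Omega)\to(-\infty,\infty]$ is convex, proper, lower semicontinuous and bounded below, and
$$v\le\tilde v\le v^+\quad\Longrightarrow\quad g(\tilde v)\le g(v).\tag{2.1}$$
- $Av=-\sum_{m,n}\partial_m(a_{mn}\partial_nv)+a_0v$ with $0\le a_0\in L^\infty(\Omega)$. The matrix $(a_{mn})$ is symmetric, Lipschitz on $\overline\Omega$, and uniformly elliptic with constant $\alpha>0$.
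- $\psi\in H^2(\Omega)$ has non-positive trace, and $y_0\in H_0^1(\Omega)$ satisfies $y_0\ge\psi$.

These are the hypotheses of [9], without the quadratic growth of $g$, which we do not need. Put
$$L:=\partial_t+A:\mathcal W\to L^2(H^{-1}),\qquad G(u):=\int_0^Tg(u(t))\,dt .$$

With domain $H^2(\Omega)\cap H_0^1(\Omega)$, the operator $A$ is self-adjoint and non-negative in $L^2(\Omega)$, by elliptic regularity ([13], Thm. 9.15; [14], Thm. 3.2.1.2). Hence each $u\in L^2(Q)$ has a unique state $S(u)$ in the space specified in (P). The map $S$ is affine, and
$$\|(S(u_1)-S(u_2))(t)\|\le\int_0^t\|u_1-u_2\|\,ds.\tag{2.2}$$
A control is *feasible* if $S(u)\ge\psi$ and $G(u)<\infty$. A *local solution* is a feasible control that minimizes $J(S(u),u)$ among the feasible controls in an $L^2(Q)$-neighborhood.

We use the energy norm and its dual, for $v\in L^\infty(L^2)\cap L^2(H_0^1)$ and $r\in L^2(H^{-1})$:
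$$\|v\|_E:=\max\big(\|v\|_{L^\infty(L^2)},\sqrt{2\alpha}\,\|\nabla v\|_Q\big),\qquad |r|_*:=\sup_{\|v\|_E\le1}\langle r,v\rangle_Q\le C\|r\|_{L^2(H^{-1})}.$$

**Lemma 2.2** (Energy estimate). *Let $w\in\mathcal W$ have non-positive spatial trace and satisfy $w(0)\le0$. If $Lw=r+f$ with $r\in L^2(H^{-1})$ and $f\in L^2(Q)$, then*
$$\|w^+\|_E\le2|r|_*+\big(2(f^+,w^+)_Q\big)^{1/2}.$$

*Proof.* We have $w^+\in L^2(H_0^1)$ and, for every $t$,
$$\tfrac12\|w^+(t)\|^2-\tfrac12\|w^+(0)\|^2=\langle\partial_tw,\mathbf 1_{(0,t)}w^+\rangle_Q .$$
To check this standard identity, reflect $w$ at $0$ and $T$ and mollify in time. The identity holds for the mollifications $w_n$. It passes to the limit because $w_n\to w$ in $\mathcal W$ and $w_n^+\rightharpoonup w^+$ in $L^2(H_0^1)$.

By ellipticity and $a_0\ge0$, it follows that
$$\tfrac12\|w^+(t)\|^2+\alpha\int_0^t\|\nabla w^+\|^2ds\le\langle Lw,\mathbf 1_{(0,t)}w^+\rangle_Q\le|r|_*\|w^+\|_E+(f^+,w^+)_Q .$$
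Thus $\|w^+\|_E^2\le2|r|_*\|w^+\|_E+2(f^+,w^+)_Q$, which gives the claim. $\square$

We use the Hahn–Banach theorem in the form due to Mazur and Orlicz [17] and Simons [20].

**Lemma 2.3** (Hahn–Banach). *Let $K$ be a non-empty convex set and $Z$ a vector space. Let $F:K\to\mathbb R$ be convex, $B:K\to Z$ affine, and $N:Z\to\mathbb R$ sublinear. If $F+N\circ B\ge0$ on $K$, then $F+\Lambda\circ B\ge0$ on $K$ for some linear functional $\Lambda\le N$.*

*Proof.* Put $N_1(z):=\inf\{N(z+sB(x))+sF(x): s\ge0,\ x\in K\}$. The hypothesis gives $-N(-z)\le N_1(z)\le N(z)$, and convexity shows that $N_1$ is sublinear. Choose a linear $\Lambda\le N_1$. Then $-\Lambda(B(x))\le N_1(-B(x))\le F(x)$. $\square$

The last lemma is a version of Clarke's necessary condition. It removes the locality of the solution and the non-smoothness of $j$ and $\phi$ from the rest of the proof.

**Lemma 2.4** (Linearization of the state cost). *Let $\bar u$ be a local solution of (P) with state $\bar y$. There are $\bar\eta_j\in L^\infty(L^2)$ with $\bar\eta_j(t)\in\partial_cj(t,\bar y(t))$ for a.a. $t$, and $\bar\eta_\phi\in\partial_c\phi(\bar y(T))$, such that $\ell(z):=(\bar\eta_j,z)_Q+(\bar\eta_\phi,z(T))$ satisfies*
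$$G(u)-G(\bar u)+\ell(S(u)-\bar y)\ge0\qquad\text{for all feasible }u.\tag{2.3}$$

*Proof.* On $Z:=L^2(Q)\times L^2(\Omega)$, define
$$N(z,v):=\int_0^Tj^\circ(t,\bar y(t);z(t))\,dt+\phi^\circ(\bar y(T);v).$$
The integrand is measurable, since the upper limit defining $j^\circ$ can be taken over a fixed countable dense set of pairs $(a,s)$. As $\bar y\in C(L^2)$, we have $|j^\circ(t,\bar y(t);v)|\le C\|v\|$ uniformly in $t$. So $N$ is sublinear and continuous.

Let $u$ be feasible and $z:=S(u)-\bar y$. For $0<s<1$, the control $\bar u+s(u-\bar u)$ is feasible and has the state $\bar y+sz$. For small $s$, local optimality and the convexity of $G$ give
$$0\le G(u)-G(\bar u)+\int_0^T\frac{j(t,\bar y+sz)-j(t,\bar y)}s\,dt+\frac{\phi(\bar y(T)+sz(T))-\phi(\bar y(T))}s .$$
The quotients are uniformly bounded, so Fatou's lemma yields $0\le G(u)-G(\bar u)+N(z,z(T))$.

Lemma 2.3, applied on the feasible set, replaces $N$ by a linear $\Lambda\le N$. This functional is continuous and is therefore represented by a pair $(\bar\eta_j,\bar\eta_\phi)\in Z$. This proves (2.3).

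Evaluating $\Lambda\le N$ at $(0,v)$ gives $\bar\eta_\phi\in\partial_c\phi(\bar y(T))$. Now evaluate it at $(\mathbf 1_Iv,0)$, with $I\subset(0,T)$ measurable and $v$ in a countable dense subset of $L^2(\Omega)$. We obtain $(\bar\eta_j(t),\cdot)\le j^\circ(t,\bar y(t);\cdot)\le C\|\cdot\|$ for a.a. $t$, which proves both claims on $\bar\eta_j$. $\square$

## 3. Optimality conditions and regularity of the dual variables

**Definition 3.1** (Condition (X), see [9]). Condition (X) is the inequality $A\psi\le0$ in $\Omega$.

Fix a local solution $\bar u$, and take $\bar y$, $\bar\eta_j$, $\bar\eta_\phi$ and $\ell$ from Lemma 2.4. Set
$$c_\ell:=\|\bar\eta_j\|_{L^1(L^2)}+\|\bar\eta_\phi\|,\qquad \ell_+(z):=(\bar\eta_j^+,z)_Q+(\bar\eta_\phi^+,z(T)).$$
Then $|\ell(z)|\le c_\ell\|z\|_{C(L^2)}$, and $\ell(z)\le\ell_+(\delta)$ whenever $0\le z\le\delta$ in $C(L^2)$. We measure violations of the state constraint by elements of the convex cone
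$$\mathcal C:=\{\delta\in\mathcal W:\ \delta\ge0,\ \ 0\le L\delta\in L^2(Q)\}.$$
Since $a_0\ge0$, this cone contains the non-negative constants. Only these are needed for the main theorem.

**Proposition 3.2** (Exact penalization). *Assume (X). Let $u\in L^2(Q)$, $z\in W_0$ and $\delta\in\mathcal C$ satisfy $G(u)<\infty$ and $\bar y+z+\delta\ge\psi$. Then*
$$G(u)-G(\bar u)+\ell(z)+\ell_+(\delta)+4c_\ell\,|u-\bar u-Lz|_*\ge0.\tag{3.1}$$

*Proof.* We first turn $u$ into a feasible control. For $\varepsilon>0$, solve
$$y_\varepsilon=S(u_\varepsilon),\qquad u_\varepsilon=\max\Big(u,\frac{\psi-y_\varepsilon}{\varepsilon}\Big).\tag{3.2}$$
This is possible because, by (2.2), the map $y\mapsto S(\max(u,(\psi-y)/\varepsilon))$ is a contraction on $C(L^2)$ with constant $1/2$ for the norm $\sup_te^{-2t/\varepsilon}\|y(t)\|$.

Where $\psi>y_\varepsilon$, we have $u_\varepsilon>0$, and hence $L(\psi-y_\varepsilon)=A\psi-u_\varepsilon<0$ by (X). Lemma 2.2 with $r=0$ therefore gives $y_\varepsilon\ge\psi$. It follows that $u\le u_\varepsilon\le u^+$, a bound of Lewy–Stampacchia type (compare [2], Lem. 4.3). By (2.1), $G(u_\varepsilon)\le G(u)$. So $u_\varepsilon$ is feasible, and (2.3) implies
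$$G(u)-G(\bar u)+\ell(y_\varepsilon-\bar y)\ge0.\tag{3.3}$$

Let $\xi:=u_\varepsilon-u\ge0$. Where $\xi>0$, the non-negative numbers $\xi$ and $(y_\varepsilon-\psi)/\varepsilon$ add up to $-u$. Consequently,
$$\xi\,(y_\varepsilon-\psi)\le\varepsilon u^2\quad\text{in }Q.\tag{3.4}$$

It remains to compare $y_\varepsilon$ with $\bar y+z$. Put $e:=y_\varepsilon-\bar y-z\in W_0$ and $r:=u-\bar u-Lz$. Then
$$L(-e)=-r-\xi,\qquad L(e-\delta)=r+(\xi-L\delta),\qquad (e-\delta)^+\le y_\varepsilon-\psi .$$
Since $(-\xi)^+=0$ and $(\xi-L\delta)^+\le\xi$, Lemma 2.2 and (3.4) give
$$\|e^-\|_E\le2|r|_*,\qquad\|(e-\delta)^+\|_E\le2|r|_*+\sqrt{2\varepsilon}\,\|u\|_Q .$$
The decomposition $e=e^-+\min(e^+,\delta)+(e-\delta)^+$ now shows that
$$\ell(e)\le\ell_+(\delta)+4c_\ell|r|_*+c_\ell\sqrt{2\varepsilon}\,\|u\|_Q .$$
Insert this bound and $y_\varepsilon-\bar y=z+e$ into (3.3). As $\varepsilon$ is arbitrary, (3.1) follows. $\square$

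No convergence of $y_\varepsilon$ or $u_\varepsilon$ was needed. We can now prove the main theorem. Its assertions up to (3.6) are those of ([9], Thm. 3.3), and (3.7) and (3.8) are additional.

**Theorem 3.3** (Stationarity system for (P)). *Suppose that Assumption 2.1 and (X) hold, and let $\gamma>d/2$. For every local solution $\bar u$ of (P) with state $\bar y$, there exist*
$$
\begin{gathered}
\bar p\in L^\infty(L^2)\cap L^2(H_0^1)\cap BV([0,T];Y_\gamma^*),\qquad\bar\mu\in\mathcal M(\overline Q)\cap W_0^*,\\
\bar\eta_j,\bar\eta_g\in L^\infty(L^2),\qquad\bar\eta_\phi\in L^2(\Omega)
\end{gathered}
$$
*such that, for a.a. $t$,*
$$\bar\eta_j(t)\in\partial_cj(t,\bar y(t)),\quad\bar\eta_g(t)\in\partial g(\bar u(t)),\quad\bar p(t)+\bar\eta_g(t)=0,\quad\bar\eta_\phi\in\partial_c\phi(\bar y(T)),\tag{3.5}$$
*and such that $-\partial_t\bar p+A\bar p=\bar\eta_j-\bar\mu$, $\bar p(T)=\bar\eta_\phi$ holds in the sense that*
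$$\langle Lz,\bar p\rangle_Q+\langle\bar\mu,z\rangle=(\bar\eta_j,z)_Q+(\bar\eta_\phi,z(T))\qquad\forall z\in W_0.\tag{3.6}$$
*Moreover, $\bar\mu$ is represented by a non-negative measure $\bar\lambda$ concentrated on $(0,T]\times\Omega$, and*
$$\langle\bar\mu,z\rangle\ge0\qquad\text{for all }z\in W_0\text{ with }\bar y+z\ge\psi,\tag{3.7}$$
$$\langle\bar\mu,z\rangle\le\ell_+(1)\,\|z^+\|_{L^\infty(Q)}\qquad\text{for all }z\in W_0\cap L^\infty(Q).\tag{3.8}$$

*Proof. Step 1: The adjoint state.* The triples $(u,z,\delta)$ admitted in Proposition 3.2 form a convex set containing $(\bar u,0,0)$. By Lemma 2.3 with $Z=L^2(H^{-1})$, we may replace $4c_\ell|\cdot|_*$ in (3.1) by a linear functional $\Lambda\le4c_\ell|\cdot|_*$. It is continuous, so $\Lambda=\langle\cdot,\bar p\rangle_Q$ for some $\bar p\in L^2(H_0^1)$.

The set $\{v:\|v\|_E\le4c_\ell\}$ is closed and convex in $L^2(H_0^1)$, and its support function is $4c_\ell|\cdot|_*$. It therefore contains $\bar p$. In particular, $\bar p\in L^\infty(L^2)$.

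Define $\bar\mu\in W_0^*$ by (3.6), and put $\bar\eta_g:=-\bar p$. For all admitted triples, we now have
$$G(u)-G(\bar u)+(\bar p,u-\bar u)_Q+\langle\bar\mu,z\rangle+\ell_+(\delta)\ge0.\tag{3.9}$$

*Step 2: The inclusions.* In (3.9), take $z=\delta=0$. Let $u$ equal a fixed $v\in\operatorname{dom}g$ on a measurable set of times, and $\bar u$ elsewhere. Since this set is arbitrary,
$$g(v)-g(\bar u(t))+(\bar p(t),v-\bar u(t))\ge0\qquad\text{for a.a. }t.$$
The graph $\{(v,g(v)):v\in\operatorname{dom}g\}$ has a countable dense subset, so the null set can be chosen independently of $v$. Together with Lemma 2.4, this proves (3.5).

*Step 3: The measure.* Take $u=\bar u$ in (3.9). The choice $\delta=0$ gives (3.7). Replacing $z$ by $-z$ and taking the constant $\delta=\|z^+\|_{L^\infty(Q)}$ gives (3.8).

By the Hahn–Banach theorem, $\bar\mu$ extends from $W_0\cap C(\overline Q)$ to a linear functional on $C(\overline Q)$ that still satisfies (3.8). This extension is positive, so it is a finite non-negative measure. Functions in $W_0\cap C(\overline Q)$ vanish outside $(0,T]\times\Omega$. We may thus restrict the measure to that set, which defines $\bar\lambda$.

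*Step 4: Bounded variation.* Since $Y_\gamma\hookrightarrow C(\overline\Omega)$, the formula
$$\langle P(t),\varphi\rangle:=(\bar\eta_\phi,\varphi)+\int_t^T\langle\bar\eta_j-A\bar p,\varphi\rangle_{H_0^1(\Omega)}\,ds-\int_{(t,T]\times\Omega}\varphi\,d\bar\lambda$$
defines a map $P:[0,T]\to Y_\gamma^*$. Its variation is at most $C\|\bar\eta_j-A\bar p\|_{L^1(H^{-1})}+C\bar\lambda(\overline Q)$.

For $\chi\in C([0,T])$ and $\varphi\in Y_\gamma$, insert $z(t)=\varphi\int_0^t\chi\,ds$ into (3.6). Fubini's theorem gives
$$\int_0^T\chi\,(\bar p,\varphi)\,dt=\int_0^T\chi\,\langle P,\varphi\rangle\,dt .$$
As $Y_\gamma$ is separable, $\bar p=P$ almost everywhere. $\square$

This completes the proof of the main theorem. The next result contains ([9], Thm. 3.4). Indeed, the hypotheses of its part (i) give $\bar\eta_\phi=\phi'(\bar y(T))\in L^\infty(\Omega)$, and those of its part (ii) include the differentiability of $G$.

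**Theorem 3.4** (Bounds and sign of the adjoint state). *The adjoint state constructed in Theorem 3.3 has the following properties.*

*(i) Let $q\in L^2(H_0^1)\cap H^1(H^{-1})$ solve $-\partial_tq+Aq=\bar\eta_j$, $q(T)=\bar\eta_\phi$. Let $\underline q$ solve the same problem with the data $\bar\eta_j^-$, $\bar\eta_\phi^-$. Then $\underline q\le\bar p\le q$. In particular, $\bar p\in L^\infty(Q)$ if $d\le3$ and $\bar\eta_\phi\in L^\infty(\Omega)$.*

*(ii) Suppose that $G$ is finite on $L^2(Q)$ and Gâteaux differentiable at $\bar u$. Then $\bar p=-G'(\bar u)$ is unique and lies in the $L^2(H_0^1)$-closure of $\mathbb R^+(\mathcal K-\bar y)$, where*
$$\mathcal K:=\{v\in L^2(H_0^1)\cap H^1(H^{-1}):v\ge\psi\}.$$
*In particular, $\bar p(t)\ge0$ quasi-everywhere on $\{\bar y(t)=\psi\}$ for a.a. $t$.*

*Proof.* (i) Given $0\le f\in L^2(Q)$, let $\delta\in W_0$ solve $L\delta=f$. Lemma 2.2, applied to $-\delta$, shows that $\delta\in\mathcal C$. The triples $(\bar u,\delta,0)$ and $(\bar u,-\delta,\delta)$ in (3.9) give $0\le\langle\bar\mu,\delta\rangle\le\ell_+(\delta)$. After integration by parts, this reads
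$$0\le(q-\bar p,f)_Q\le(q-\underline q,f)_Q .$$
Hence $\underline q\le\bar p\le q$. For $d\le3$, the linear Dirichlet problem with bounded initial value and right-hand side in $L^\infty(L^2)$ has a bounded solution ([16], Chap. III, Thm. 7.1). After reversing time, this applies to $q$ and $\underline q$.

(ii) The identity $\bar p=-G'(\bar u)$ follows from (3.9). Let $\zeta\in L^2(H^{-1})$ be non-negative on $\mathcal K-\bar y$. By the bipolar theorem, it suffices to show that $\langle\zeta,\bar p\rangle_Q\ge0$.

Apply (3.2) to $u=\bar u+sf$, where $f\in L^2(Q)$ and $s>0$, and put $e:=y_\varepsilon-\bar y$. For every smooth $\theta:[0,T]\to[0,1]$, we have $\bar y+\theta e\in\mathcal K$. Hence $\langle\zeta,\mathbf 1_{(0,t)}e\rangle_Q\ge0$ for all $t$. From $Le=sf+\xi$ and (3.4), we obtain
$$\langle Le,\mathbf 1_{(0,t)}e\rangle_Q\le s|f+\zeta|_*\|e\|_E+\varepsilon\|u\|_Q^2 .$$
As in Lemma 2.2, this implies $\|e\|_E\le2s|f+\zeta|_*+\sqrt{2\varepsilon}\|u\|_Q$. Use this in (3.3), let $\varepsilon\to0$, divide by $s$, and let $s\to0$. The result is $(\bar p,f)_Q\le2c_\ell|f+\zeta|_*$. Letting $f\to-\zeta$ in $L^2(H^{-1})$ gives $\langle\zeta,\bar p\rangle_Q\ge0$.

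Each element of $\mathbb R^+(\mathcal K-\bar y)$ has the asserted sign. The sign passes to the closure, since a subsequence converges in $H_0^1(\Omega)$ for a.a. $t$, and convergence in $H_0^1(\Omega)$ implies quasi-everywhere convergence of a further subsequence ([4], Sect. 6.4.3). $\square$

**Corollary 3.5** (Complementarity and sufficiency). *In the setting of Theorem 3.3, the following holds.*

*(i) If $y_0=\psi$, then $\langle\bar\mu,\bar y-\psi\rangle=0$.*

*(ii) If $\bar y-\psi\in C(\overline Q)$, then $\bar\lambda(\{\bar y>\psi\})=0$.*

*(iii) If $\phi$ and all $j(t,\cdot)$ are convex, then every feasible control that admits dual variables with (3.5)–(3.7) is a global solution.*

*Proof.* For (i), take $z=\pm(\bar y-\psi)$ in (3.7). For (ii), take $z=-s\varphi$, where $0\le\varphi\in C_c^\infty((0,T]\times\Omega)$ is supported in $\{\bar y>\psi\}$ and $s>0$ is small. For (iii), let $u$ be feasible and $z=S(u)-\bar y$. The subgradient inequalities give
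$$J(S(u),u)-J(\bar y,\bar u)\ge\ell(z)-(\bar p,Lz)_Q=\langle\bar\mu,z\rangle\ge0.\qquad\square$$

## 4. Application to the finite element error

We turn to the model problem of ([9], Sect. 4) and keep the hypotheses made there.

**Assumption 4.1** (Model problem and meshes).

- $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron, and $A=-\Delta$.
- $J(y,u)=\frac12\|y-y_D\|_Q^2+\frac\nu2\|u\|_Q^2$ with $\nu>0$ and $y_D\in L^\infty(L^2)$.
- $y_0\in H_0^1(\Omega)\cap W^{2,\infty}(\Omega)$. The bound $\psi\in W^{2,\infty}(\Omega)$ is subharmonic, and $\psi<\min(0,y_0)$ on $\overline\Omega$.
- The intervals $I_m=(t_{m-1},t_m]$, $m=1,\dots,M$, partition $(0,T]$. Their lengths $k_m$ and $k:=\max k_m$ satisfy $k\le\min(1/2,T/4)$, $c_1^{-1}\le k_m/k_{m+1}\le c_1$ and $k_m\ge c_2k^{c_3}$.
- The triangulations of $\Omega$ are quasi-uniform with width $h<1/2$, and $k\le c_4h^{c_5}$. The constants $c_i>0$ are fixed.

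Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise affine functions, with $L^2$-projection $P_h$, Ritz projection $R_h$ and discrete Laplacian $\Delta_h$. Let $V_{kh}$ consist of the functions that take a constant value $v^m\in V_h$ on each $I_m$, and let $P_k$ denote averaging over the intervals $I_m$. The dG(0)–cG(1) state $y=S_{kh}(u)\in V_{kh}$ is defined by
$$y^0=P_hy_0,\qquad\frac{y^m-y^{m-1}}{k_m}-\Delta_hy^m=(P_kP_hu)^m .$$
The discrete optimal control $\bar u_{kh}$ minimizes $J_{kh}(u):=J(S_{kh}(u),u)$ over $L^2(Q)$, subject to $y^m\ge\psi$ at all interior nodes for $m=1,\dots,M$. Below, $C$ is independent of $k$ and $h$, and
$$\tau:=|\ln k|^2|\ln h|^5(k+h^2).$$

We quote the following results on the heat equation, which are also used in [9]. For fixed $u\in L^\infty(Q)$, the state $S(u)$ is continuous on $\overline Q$ ([12], Thm. 3.1). For such $u$ and every open $D\Subset\Omega$, one has ([3], Lems. 5.33, A.36)
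$$\|S(u)-S_{kh}(u)\|_Q\le C(k+h^2),\qquad\|S(u)-S_{kh}(u)\|_{L^\infty((0,T)\times D)}\le C\tau.\tag{4.1}$$
We also use standard consequences of elliptic $H^2$-regularity and of the interpolation and inverse estimates in [5]. For $v\in H_0^1(\Omega)$ and $v_h\in V_h$,
$$
\begin{gathered}
\|v-R_hv\|\le Ch\|\nabla v\|,\qquad\|\nabla v_h\|_{L^6(\Omega)}\le C\|\Delta_hv_h\|,\\
\|\Delta_hP_hy_0\|\le C,\qquad\|y_0-P_hy_0\|_{L^\infty(\Omega)}\le Ch^{1/2}.
\end{gathered}\tag{4.2}
$$

Let $\bar u$ be the unique solution of the model problem. In Theorem 3.3, we have $\bar\eta_j=\bar y-y_D$, $\bar\eta_\phi=0$ and $\bar p=-\nu\bar u$. By Theorem 3.4(i), $\bar u$ is bounded, so (4.1) applies to it.

**Lemma 4.2** (Approximation of the adjoint state). *The function $\pi:=P_kR_h\bar p$ satisfies $\|\bar p-\pi\|_Q\le C(k^{1/2}+h)$.*

*Proof.* The function $z(t):=\int_0^t(\bar p-P_k\bar p)\,ds$ belongs to $W_0$ and vanishes at every $t_m$. Hence $\|z\|_{L^\infty(Q)}+\|\nabla z\|_Q\le Ck$. By (3.6) and (3.8),
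$$\|\bar p-P_k\bar p\|_Q^2=(\partial_tz,\bar p)_Q=(\bar y-y_D,z)_Q-(\nabla z,\nabla\bar p)_Q-\langle\bar\mu,z\rangle\le Ck .$$
Finally, $\|P_k(\bar p-R_h\bar p)\|_Q\le Ch$ by (4.2). $\square$

The next lemma uses the familiar convex combination with a strictly feasible control, as in [18].

**Lemma 4.3** (Comparison of objective values). *For small $h$, the discrete problem has a unique solution, and $J_{kh}(\bar u_{kh})\le J_{kh}(\bar u)+C\tau$. Moreover, there is a fixed open set $D\Subset\Omega$ outside which $\bar y$ and $\hat y:=S_{kh}(\bar u)$ exceed $\psi$ at all times.*

*Proof.* We have
$$\hat y^m=P_hy_0+\sum_{n=1}^mk_nE_{nm}b^n,\qquad E_{nm}:=\prod_{i=n}^m(1-k_i\Delta_h)^{-1},$$
where $b:=P_kP_h\bar u+\Delta_hP_hy_0$ is bounded in $L^\infty(L^2)$. Put $s:=t_m-t_{n-1}$. On an eigenfunction of $-\Delta_h$ with eigenvalue $\omega$, the operator $E_{nm}$ acts by a positive factor of at most $(1+s\omega)^{-1}$. Thus, for $v\in V_h$,
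$$\|\nabla E_{nm}v\|\le s^{-1/2}\|v\|,\qquad\|\Delta_hE_{nm}v\|\le s^{-1}\|v\| .$$
Hölder's inequality and (4.2) give $\|\nabla E_{nm}v\|_{L^4(\Omega)}\le Cs^{-7/8}\|v\|$. Since $\sum_nk_n(t_m-t_{n-1})^{-7/8}\le8T^{1/8}$, the functions $\hat y^m$ are uniformly bounded in $W_0^{1,4}(\Omega)\hookrightarrow C^{0,1/4}(\overline\Omega)$. As $\max\psi<0$, and $\bar y$ is continuous with zero boundary values, the set $D$ exists.

By (4.1), it follows that $\hat y\ge\psi-C_0\tau$ everywhere, with a fixed $C_0>0$. The control $u_0:=-\Delta_hP_hy_0$ has the discrete state $P_hy_0$. By (4.2), $J_{kh}(u_0)\le C$, and $P_hy_0\ge\psi+\kappa$ for a fixed $\kappa>0$ and all small $h$.

With $\theta:=C_0\tau/(\kappa+C_0\tau)$, the control $(1-\theta)\bar u+\theta u_0$ is therefore feasible for the discrete problem. Since $J_{kh}$ is strongly convex, the minimizer exists and is unique, and
$$J_{kh}(\bar u_{kh})\le(1-\theta)J_{kh}(\bar u)+\theta J_{kh}(u_0)\le J_{kh}(\bar u)+C\tau.\qquad\square$$

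**Theorem 4.4** (Error estimate for the control). *Under Assumption 4.1, for all sufficiently small $h$,*
$$\|\bar u-\bar u_{kh}\|_Q\le C\,|\ln k|\,|\ln h|^{5/2}\,(k^{1/2}+h).$$

*Proof.* Put $f:=\bar u_{kh}-\bar u$ and $w:=S_{kh}(\bar u_{kh})-\hat y$. Let $\tilde w\in W_0\cap C(\overline Q)$ be the piecewise affine interpolant in time of $w^0=0,w^1,\dots,w^M$. Then
$$(\partial_t\tilde w,v)_Q+(\nabla w,\nabla v)_Q=(f,v)_Q\qquad\forall v\in V_{kh}.\tag{4.3}$$
The test function $v=\mathbf 1_{(0,t_n)}\partial_t\tilde w$ gives
$$\int_0^{t_n}\|\partial_t\tilde w\|^2dt+\|\nabla w^n\|^2+\sum_{m\le n}\|\nabla(w^m-w^{m-1})\|^2\le\|f\|_Q^2,$$
and hence
$$\|\partial_t\tilde w\|_Q+\|w\|_Q+k^{-1/2}\|w-\tilde w\|_{L^2(H_0^1)}\le C\|f\|_Q.\tag{4.4}$$

We have $J_{kh}'(\bar u)f=(\hat y-y_D,w)_Q-(\bar p,f)_Q$. Insert $z=\tilde w$ into (3.6) and $v=\pi$ into (4.3). Since $(\nabla w,\nabla\pi)_Q=(\nabla w,\nabla\bar p)_Q$, we obtain
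$$
\begin{aligned}
\langle\bar\mu,\tilde w\rangle-J_{kh}'(\bar u)f
={}&(\bar y-y_D,\tilde w-w)_Q+(\bar y-\hat y,w)_Q\\
&+(f-\partial_t\tilde w,\bar p-\pi)_Q+(\nabla(w-\tilde w),\nabla\bar p)_Q .
\end{aligned}
$$
By (4.1), (4.4) and Lemma 4.2, the right-hand side is at most $C(k^{1/2}+h)\|f\|_Q$.

We claim that $\langle\bar\mu,\tilde w\rangle\ge-C\tau$. By Corollary 3.5(ii), it suffices to prove $\tilde w(t,x)\ge-C\tau$ whenever $t\in I_m$ and $\bar y(t,x)=\psi(x)$. At such a point, $x\in D$.

Because $\psi<0$ on $\partial\Omega$, the nodal constraints also hold at the boundary nodes. Interpolation then gives $S_{kh}(\bar u_{kh})^n\ge\psi-Ch^2$ for all $n\ge1$. By (4.1), $\hat y^m(x)\le\psi(x)+C\tau$, so $w^m(x)\ge-C\tau$. If $m\ge2$, both $\hat y^{m-1}(x)$ and $\hat y^m(x)$ lie within $C\tau$ of $\bar y(t_{m-1},x)$, so $w^{m-1}(x)\ge-C\tau$ as well. Since $w^0=0$, the claim follows.

Lemma 4.3 and strong convexity now give
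$$C\tau\ge J_{kh}(\bar u_{kh})-J_{kh}(\bar u)\ge J_{kh}'(\bar u)f+\frac\nu2\|f\|_Q^2\ge-C\tau-C(k^{1/2}+h)\|f\|_Q+\frac\nu2\|f\|_Q^2 .$$
By Young's inequality, $\|f\|_Q^2\le C\tau$. $\square$

Theorem 4.4 implies ([9], Thm. 4.8), where the logarithmic factor is $|\ln k|^{3/2}|\ln h|^3$. The discrete adjoint equation with measure data and its $L^1$- and $L^\infty$-estimates ([9], Lem. 4.7) are not needed here, and neither are discrete multipliers.
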